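\documentclass{article}
\usepackage{booktabs,amsthm,amsmath,amssymb}

\newcommand{\lang}{\mathcal{L}}
\newcommand{\he}{\hat{E}}
\newcommand{\sys}{\ensuremath{\mathrm{IND}_n}}
\newcommand{\KD}{\ensuremath{\mathit{KD45}_n}}
\newcommand{\ax}[1]{\ensuremath{\mathit{#1}}}
\newcommand{\Sep}{\mathit{Sep}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\tiles}{\mathcal{T}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Induction Does Not Axiomatise\\ Common Belief over Mutual Belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed-point axiom and the induction axiom for common belief mention only two operators: common belief $C$ and mutual belief $E$ (``everybody believes''). One would expect that adding them to the logic of mutual belief gives the logic of $E$ and $C$. We show that for any fixed number $n\geq 2$ of KD45 agents it does not. Even with every valid law of $E$ alone and every valid law of $C$ alone, the system is incomplete, and it is not the logic of any class of Kripke frames. Both defects survive the addition of any set of valid axioms in finitely many variables. For $n\geq 3$ the system is \emph{undecidable}, although the logic it was meant to axiomatise is decidable. A rule that names the agents with fresh atoms restores completeness. Incompleteness for $n\geq2$ and undecidability for $n\geq3$ also hold for S5 knowledge.
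\end{abstract}

\section{Introduction}

Something is \emph{mutual} belief, $E\phi$, when every agent believes it. It is \emph{common} belief, $C\phi$, when $E\phi$, $EE\phi$, and so on all hold. Axiomatisations replace this infinite conjunction by two principles that go back to dynamic logic \cite{segerberg}:
\begin{gather}
C\phi\leftrightarrow E(\phi\wedge C\phi),\tag{\ax{Fix}}\\
C(\phi\to E\phi)\to(E\phi\to C\phi).\tag{\ax{Ind}}
\end{gather}
Together with the axioms of individual belief and the definition of $E$, they are complete \cite{hm,fhmv,lm,bonanno}. Individual belief occurs in neither of them. It is therefore natural to read the completeness theorem as a division of labour: the individual axioms determine the logic of $E$, and \ax{Fix} and \ax{Ind} build $C$ on top of it.

{\AA}gotnes \cite{agotnes} recently determined what remains of common belief when the individual operators are removed from the language. For $n\geq2$ KD45 agents, the logic of $C$ alone is KD4 extended with $C(C\phi\to\phi)$ and one axiom that counts the agents. The same move lets us test the division of labour. Keep only $E$ and $C$. Take as axioms \emph{all} valid laws of $E$, \emph{all} valid laws of $C$, and \ax{Fix} and \ax{Ind}. Call this system \sys. Does it derive every valid formula?

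Here is a reason for doubt. Suppose there are two agents, and states are labelled with the vertices of an octahedron. Suppose that at each state the vertices considered possible by somebody are all those except the opposite one. This can be said with $E$. By negative introspection, the states that one agent considers possible all see each other, so they cannot carry opposite vertices. It follows that each agent's possibilities form a face, and that the two faces meet only in the current vertex. Now colour the faces black and white like a chessboard. Faces that meet in just one vertex have the same colour, so the colour never changes along a path. Let $s_0$ mark extra states that can accompany only one particular black face, and let $s_1$ do the same for a white face. If $\theta$ describes all this, then
\begin{equation}
C\theta\to C(s_0\to C\neg s_1)\tag{$\Sep(\theta)$}
\end{equation}
is valid. The argument is an induction. But its hypothesis, ``the faces are black'', concerns how the possibilities are \emph{divided} among the agents. The operator $E$ sees only their union, which is the same for both colours.

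We show that this obstacle cannot be circumvented. For KD45 agents we prove the following.
\begin{itemize}
\item For every $n\geq2$, \sys\ is incomplete, and it is not the logic of any class of Kripke frames. The same holds after adding any set of valid axioms in finitely many variables (Theorem~\ref{thm:inc}). In particular, the logic of mutual and common belief is not finitely axiomatisable, even over its two one-operator fragments.
\item For every $n\geq3$, it is undecidable whether a given valid formula is derivable in \sys\ (Theorem~\ref{thm:undec}).
\item For every $n\geq2$, one rule with a side condition gives a complete system (Theorem~\ref{thm:name}).
\end{itemize}
The fault does not lie with the laws of $E$. Once $C\phi$ is read as the infinite conjunction, they entail every valid formula (Lemma~\ref{lem:standard}). So the iterative and the fixed-point accounts of common belief \cite{barwise} come apart over mutual belief, in the most standard model of belief.

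The closest general result is due to Kikot, Shapirovsky and Zolin \cite[Theorem 3.9]{ksz}. They prove that a logic extended with the fixed-point and induction axioms is Kripke complete whenever its class of models admits what they call definable filtration. We show that the conclusion fails for the logic of ``everybody knows'', an operator they give as a motivating example. Other group operators have been axiomatised without individual operators in \cite{sk,dy}. We borrow three familiar techniques: general frames as witnesses of incompleteness \cite{thomason,vb}, pigeonhole arguments against axiomatisations in finitely many variables \cite{monk}, and rules with fresh atoms \cite{gabbay}. The two decompositions of the octahedron into triangles are a classical exception in the theory of line graphs \cite{whitney}.

Section~\ref{sec:lang} fixes notation, and Section~\ref{sec:ax} presents \sys\ and studies its Kripke frames. The two main results are in Sections~\ref{sec:inc} and~\ref{sec:undec}. Section~\ref{sec:name} gives the complete system, Section~\ref{sec:s5} treats knowledge, and Section~\ref{sec:concl} lists what is left open.

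\section{Language and Semantics}
\label{sec:lang}

Fix a set $N=\{1,\dots,n\}$ of agents, where $n\geq2$, and a countably infinite set of atoms $p$. The formulas of $\lang$ are given by
\[\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid E\phi\mid C\phi.\]
The fragments $\lang_E$ and $\lang_C$ have only the indicated operator. We abbreviate $\neg E\neg\phi$ by $\he\phi$, and $\phi\wedge E\phi\wedge\dots\wedge E^k\phi$ by $E^{\leq k}\phi$.

A \emph{bimodal model} $(W,R,S,V)$ is a Kripke model in which $E$ is the box for $R$ and $C$ is the box for $S$. We say that $x$ \emph{sees} $y$ if $y\in R(x)$, and we write $[\phi]$ for the set of states where $\phi$ is true. A logic is \emph{Kripke complete} if it is the set of formulas valid on some class of frames $(W,R,S)$.

A \emph{\KD\ model} $(W,R_1,\dots,R_n,V)$ has serial, transitive and Euclidean relations. Equivalently, each $R_i(x)$ is non-empty, and $y\in R_i(x)$ implies $R_i(y)=R_i(x)$. We regard it as the bimodal model with
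\[R=R_1\cup\dots\cup R_n,\qquad S=R^+,\]
where $R^+$ is the transitive closure. The sets $R_1(x),\dots,R_n(x)$ are the \emph{cells of $x$}. We will constantly use that \emph{a cell is a cell of each of its members}. In particular, any two members of a cell see each other.

A formula is \emph{valid} if it is true throughout every \KD\ model. Validity is decidable \cite{hm}.

Truth is preserved under generated submodels. Hence $\Sep(\theta)$ is valid provided that no $s_1$-state is reachable from an $s_0$-state in any \KD\ model where $\theta$ holds throughout. Truth is also preserved by bounded morphisms for $R$ between models with $S=R^+$, since these are bounded morphisms for $R^+$ too. See \cite{brv} for these notions and for canonical models.

\section{Axiomatisation}
\label{sec:ax}

\begin{table}[t]
\centering
\begin{tabular}{ll}\toprule
all substitution instances in $\lang$ of valid $\lang_E$-formulas & \ax{EL}\\
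all substitution instances in $\lang$ of valid $\lang_C$-formulas & \ax{CL}\\
\midrule
$C\phi\leftrightarrow E(\phi\wedge C\phi)$ & \ax{Fix}\\
$C(\phi\to E\phi)\to(E\phi\to C\phi)$ & \ax{Ind}\\
\midrule
$\phi$ and $\phi\to\psi$ yield $\psi$ & \ax{MP}\\
$\phi$ yields $E\phi$ and $C\phi$ & \ax{Nec}\\
\bottomrule
\end{tabular}
\caption{The system \sys.}
\label{tab:ax}
\end{table}

The system \sys\ is given in Table~\ref{tab:ax}. It is clearly sound. The tautologies, the K axioms and $C\phi\to CC\phi$ fall under \ax{EL} and \ax{CL}. The usual \emph{induction rule}, from $\phi\to E(\phi\wedge\psi)$ to $\phi\to C\psi$, is derived by applying \ax{Ind} to $\phi\wedge\psi$. For a set $X$ of formulas, $\sys+X$ has all substitution instances of members of $X$ as further axioms.

We first show that nothing is missing from \ax{EL} when $C$ has its intended meaning.

\begin{lemma}\label{lem:standard}
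Let $M=(W,R,R^+,V)$ be a bimodal model throughout which all \ax{EL} axioms are true. Then every valid formula is true throughout $M$.
\end{lemma}
\begin{proof}
Read $\lang$-formulas in the basic multi-agent language, taking $E\psi$ to be $\bigwedge_iB_i\psi$ and treating each $C\psi$ as a new atom. Let $\Th(x)$ be the set of $\lang$-formulas true at $x$. It is consistent in the logic \KD, since otherwise the negation of one of its members would be an \ax{EL} axiom. Let $M'$ be the restriction of the canonical \KD\ model to those maximal consistent sets that include some $\Th(x)$. If $\Th(x)\subseteq\Gamma$, then the $\lang$-formulas in $\Gamma$ are exactly those in $\Th(x)$.

Paths lift from $M$ to $M'$: if $\Th(x)\subseteq\Gamma$ and $x$ sees $y$, then for some agent $\Gamma$ has a successor that includes $\Th(y)$. Otherwise there would be, for each $i$, some $\psi_i\in\Th(y)$ with $B_i\neg\psi_i\in\Gamma$. Then $E\neg\bigwedge_i\psi_i$ would be in $\Gamma$, and so true at $x$, which is absurd.

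Interpret $E$ in $M'$ by the union of the relations, and $C$ by its transitive closure. By induction, an $\lang$-formula is true at $\Gamma$ iff it belongs to $\Gamma$. Indeed, if $E\psi\in\Gamma$, then all successors contain $\psi$. If $C\psi\in\Gamma$, then $E(\psi\wedge C\psi)\in\Gamma$, so $\psi$ and $C\psi$ propagate along all paths. If $E\psi$ or $C\psi$ is not in $\Gamma$, we lift a witnessing path from $M$.

The relations of $M'$ are transitive and Euclidean, but need not be serial. However, $\he\top$ is an \ax{EL} axiom, so every state has a non-empty cell. Let $M''$ have as states the tuples $(\Gamma,K_1,\dots,K_n)$, where $K_1,\dots,K_n$ lists all non-empty cells of $\Gamma$, in any order and with repetitions allowed. Atoms are evaluated at $\Gamma$. Agent $i$ relates $(\Gamma,K_1,\dots,K_n)$ to $(\Delta,L_1,\dots,L_n)$ iff $\Delta\in K_i=L_i$. Every $\Delta\in K_i$ occurs in such a successor, because $K_i$ is a cell of $\Delta$. So $M''$ is a \KD\ model, and its projection onto $M'$ is a surjective bounded morphism for the union relations. A valid formula is true throughout $M''$, hence throughout $M'$, hence throughout $M$.
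\end{proof}

\begin{lemma}\label{lem:frames}
Let $X$ be a set of valid formulas. If $\sys+X$ fails to derive some valid formula, then it is not Kripke complete.
\end{lemma}
\begin{proof}
A frame $(W,R,S)$ validating \ax{Fix} and \ax{Ind} has $S=R^+$ \cite[Lemma 3.1]{ksz}. So by Lemma~\ref{lem:standard}, every frame for $\sys+X$ validates all valid formulas, including the underivable one.
\end{proof}

\section{Incompleteness}
\label{sec:inc}

The proof has four ingredients.
\begin{itemize}
\item For each odd $m\geq3$ we give a valid formula $\Sep(\theta_m)$, based on a parity invariant. The case $m=3$ is the octahedron.
\item To refute it we put an even and an odd model side by side. We interpret $E$ correctly, but $C$ as though the two halves were connected.
\item \ax{Ind} could detect this only through a proposition that separates the halves. We admit only propositions that treat them alike far from $s_0$ and $s_1$.
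\item If $m$ is large compared with the number of atoms, some even cell is indistinguishable from some odd cell. Merging them really connects the halves. So no valid formula with few atoms is refuted.
\end{itemize}

\subsection{Twin frames}

\begin{definition}
A \emph{twin frame} consists of a \KD\ frame $(W,R_1,\dots,R_n)$ with union relation $R$, a partition of $W$ into non-empty sets $W_0,W_1$ and a possibly empty set $D$, and a Boolean algebra $\mathcal A$ of subsets of $W$, such that:
\begin{enumerate}
\item[(T1)] $R^+(x)=W_a\cup D$ for $x\in W_a$, and $R(x)=\{x\}$ for $x\in D$;
\item[(T2)] $\mathcal A$ contains all subsets of $D$, and contains $\{x:R(x)\subseteq U\}$ whenever it contains $U$;
\item[(T3)] $W_0\notin\mathcal A$.
\end{enumerate}
Put $S(x)=W$ for $x\notin D$, and $S(x)=\{x\}$ for $x\in D$. A \emph{twin model} on the frame is a bimodal model $(W,R,S,V)$ with all $V(p)\in\mathcal A$. The frame \emph{validates} the formulas that are true throughout all twin models on it.
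\end{definition}

In a twin model $[C\psi]$ is either $W$ or a subset of $D$. With (T2), it follows that all truth sets are in $\mathcal A$. So the formulas validated by a twin frame are closed under substitution, as well as under \ax{MP} and \ax{Nec}.

\begin{lemma}\label{lem:twin}
Every twin frame validates all theorems of \sys.
\end{lemma}
\begin{proof}
\ax{EL} holds because $R$ comes from a \KD\ frame.

For \ax{CL} we use the theorem of \cite{agotnes}: the valid $\lang_C$-formulas are axiomatised by KD4, $C(C\phi\to\phi)$, and
\[\textstyle C\bigwedge_{1\le i<j\le n+1}(C\phi_i\vee C\phi_j)\to\bigvee_{1\le i\le n+1}C\phi_i.\]
These hold for any reflexive and transitive relation, and $S$ is one.

\ax{Fix} and \ax{Ind} are trivial at states in $D$, so let $x\in W_a$. By (T1), $x$ sees a state outside $D$. Hence each side of \ax{Fix} is true at $x$ iff $[\phi]=W$.

Now suppose that $C(\phi\to E\phi)$ and $E\phi$ are true at $x$. Then $[\phi]$ is closed under $R$ and includes $R(x)$. By (T1) it is either $W_a\cup D$ or $W$. The first option would put $W_0$ in $\mathcal A$. So $C\phi$ is true at $x$.
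\end{proof}

\subsection{The parity laws}

Let $m\geq3$ be odd. We use the following atoms, called \emph{labels}: $p_{j,b}$ for $1\leq j\leq m$ and $b\in\{0,1\}$; $s_0$ and $s_1$; and $d_3,\dots,d_n$. The last of these serve to occupy all but two of the agents. Let $\theta_m$ be the conjunction, over all values of the indices, of:
\begin{enumerate}
\item[(A1)] exactly one label is true;
\item[(A2)] $p_{j,b}\to\big(E\neg p_{j,1-b}\wedge\bigwedge_{k\neq j}(\he p_{k,0}\wedge\he p_{k,1})\wedge\bigwedge_{i=3}^n\he d_i\big)$;
\item[(A3)] $d_i\to Ed_i$;
\item[(A4)] $s_a\to E(s_a\vee\bigvee_jp_{j,a})$.
\end{enumerate}
The \emph{parity} of a vector $f\in\{0,1\}^m$ is its number of ones modulo 2.

\begin{lemma}\label{lem:parity}
$\Sep(\theta_m)$ is valid.
\end{lemma}
\begin{proof}
Let $\theta_m$ hold throughout a \KD\ model. Say that a cell has \emph{profile} $f\in\{0,1\}^m$ if the $p$-labels occurring in it are exactly $p_{1,f(1)},\dots,p_{m,f(m)}$.

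Let $x$ have label $p_{j,b}$. By (A3), a cell containing a $d_i$-state contains only $d_i$-states. So by (A2), $n-2$ of the agents have cells of this sort at $x$. Let $K$ and $K'$ be the cells of the other two. For each $k\neq j$, both $p_{k,0}$ and $p_{k,1}$ occur in $K\cup K'$, and no cell contains both. So one occurs in $K$ and the other in $K'$.

In particular $K$ contains a state labelled $p_{k,c}$ with $k\neq j$, and $K$ is a cell of that state. The same argument there shows that $p_{j,0}$ or $p_{j,1}$ occurs in $K$. It must be $p_{j,b}$, since $x$ does not see the other. Likewise for $K'$. Thus $K$ and $K'$ have profiles, and these differ in exactly $m-1$ places, so they have the same parity. This also shows that every cell containing a $p$-label has a profile.

Call a cell \emph{even} if it contains no $s_1$-state and its profile, if it has one, has parity 0. By (A4), the only possible profile of a cell containing an $s_1$-state is $(1,\dots,1)$, which has parity 1. So every cell with a profile of parity 0 is even.

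All cells of an $s_0$-state are even by (A4), and all cells of a $d_i$-state are even by (A3). If $x$ has a $p$-label and belongs to an even cell, then that cell is $K$ or $K'$, so again all cells of $x$ are even. By induction along paths, every state reachable from an $s_0$-state belongs to an even cell. It is therefore not an $s_1$-state.
\end{proof}

We now build a twin frame $F_m$. For $a\in\{0,1\}$, let $T_a$ be a rooted infinite tree in which every vertex lies on exactly $m$ edges, one of each colour $1,\dots,m$. Assign a vector $f_v\in\{0,1\}^m$ to each vertex $v$ as follows. The root of $T_a$ gets $(a,\dots,a)$, and crossing an edge of colour $j$ flips every coordinate except the $j$th.
\begin{itemize}
\item $W_a$ consists of the edges of $T_a$ and one further state $\sigma_a$. We let $D=\{\delta_3,\dots,\delta_n\}$.
\item For a vertex $v$ of $T_a$, let $K_v$ be the set of edges at $v$, together with $\sigma_a$ if $v$ is the root.
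\item For $x\in K_v$, put $R_1(x)=K_v$ if $v$ has even depth, and $R_2(x)=K_v$ if $v$ has odd depth. For an edge $x$ and $i\geq3$, put $R_i(x)=\{\delta_i\}$. In all remaining cases, $R_i(x)=\{x\}$.
\item An edge of colour $j$ at $v$ is labelled $p_{j,f_v(j)}$; both endpoints give the same label. The state $\sigma_a$ is labelled $s_a$, and $\delta_i$ is labelled $d_i$.
\item $U\in\mathcal A$ iff, for each $p$-label, $U$ contains either all but finitely many or only finitely many of the states with that label, counting both trees together. Let $U^\infty$ be the set of $p$-labels for which the former holds.
\end{itemize}
This is a \KD\ frame satisfying (T1).

All vectors in $T_a$ have parity $a$. Crossing two edges of different colours $j$ and $k$ flips just the coordinates $j$ and $k$. So from any vertex of even depth we can reach, in at most $m$ steps, a vertex of even depth with any given vector of parity $a$. Since $T_a$ is infinite and locally finite, we get:
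\begin{equation}\label{eq:recur}
\text{each vector of parity $a$ occurs at infinitely many even-depth vertices of $T_a$.}
\end{equation}

\begin{lemma}\label{lem:fm}
$F_m$ is a twin frame, and it does not validate $\Sep(\theta_m)$.
\end{lemma}
\begin{proof}
By (\ref{eq:recur}), every $p$-label occurs infinitely often in both $W_0$ and $W_1$. This gives (T3).

For (T2), let $U\in\mathcal A$. For all but finitely many edges, membership in $U$ is determined by the label according to $U^\infty$. Only finitely many states see one of the exceptions or a state $\sigma_a$. So for all but finitely many $x$ labelled $p_{j,b}$,
\begin{equation}\label{eq:box}
R(x)\subseteq U\quad\text{iff}\quad D\subseteq U\text{ and every $p$-label other than $p_{j,1-b}$ is in $U^\infty$.}
\end{equation}
Hence $\{x:R(x)\subseteq U\}\in\mathcal A$. Finite sets are clearly in $\mathcal A$.

Finally, make each label true at the states that carry it. This is a twin model throughout which $\theta_m$ holds. Since $S(\sigma_0)=W$, the formula $\Sep(\theta_m)$ is false at $\sigma_0$.
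\end{proof}

\begin{lemma}\label{lem:few}
If $m>2\cdot4^r$, then $F_m$ validates every valid formula with at most $r$ atoms.
\end{lemma}
\begin{proof}
Let $\phi$ be such a formula, and fix any twin model on $F_m$. The states keep their labels, although the valuation is now arbitrary. For each $j$, record which atoms $q$ of $\phi$ have $p_{j,0}\in[q]^\infty$ and which have $p_{j,1}\in[q]^\infty$. There are at most $4^r$ records, so three indices share a record. We may take them to be $1,2,3$.

For each subformula $\psi$ of $\phi$ and each $b$, whether $p_{j,b}\in[\psi]^\infty$ does not depend on $j\in\{1,2,3\}$. We show this by induction. The atomic and Boolean cases are clear. For $E\psi$, the induction hypothesis makes the right side of (\ref{eq:box}) equivalent, for these $j$, to the statement that $D\subseteq[\psi]$ and all $p$-labels are in $[\psi]^\infty$. And $[C\psi]^\infty$ contains all $p$-labels or none.

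The \emph{type} of a state is the set of subformulas of $\phi$ true there. All but finitely many states with a given $p$-label $\ell$ have type $\{\psi:\ell\in[\psi]^\infty\}$. By (\ref{eq:recur}) we can choose non-root vertices $u$ of $T_0$ and $v$ of $T_1$, of even depth and lying on no exceptional edge, with
\[f_u=(0,1,1,0,\dots,0),\qquad f_v=(0,1,0,0,\dots,0).\]
By the previous paragraph, $K_u$ and $K_v$ realise the same set of types.

Change $R_1(x)$ to $K_u\cup K_v$ for all $x\in K_u\cup K_v$, and keep the valuation. The result is a \KD\ model. Every state sees the same set of types as before, and the transitive closure of the new union relation is exactly $S$. By induction, every subformula of $\phi$ has the same truth set as in the twin model. Since $\phi$ is valid, it is true throughout both.
\end{proof}

\begin{theorem}\label{thm:inc}
Let $n\geq2$, and let $X$ be a set of valid formulas with a finite bound on the number of atoms in each member. Then $\sys+X$ fails to derive some valid formula, and it is not Kripke complete. In particular this holds for \sys\ itself.
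\end{theorem}
\begin{proof}
Let $r$ be the bound, and take an odd $m>2\cdot4^r$. By Lemmas~\ref{lem:twin} and~\ref{lem:few}, $F_m$ validates all theorems of $\sys+X$. By Lemmas~\ref{lem:parity} and~\ref{lem:fm}, $\Sep(\theta_m)$ is valid but is not among them. Now apply Lemma~\ref{lem:frames}.
\end{proof}

\section{Undecidability}
\label{sec:undec}

In this section $n\geq3$. We replace the octahedron by a lattice, which for $n=3$ is the triangular grid in the plane. The idea is as follows.
\begin{itemize}
\item The six neighbours of a grid point can be divided among three agents in two ways: by the triangles pointing up, or by those pointing down. The choice never changes along a path.
\item Either choice alone allows tree-like models. A model that is compatible with \emph{both} must contain a grid.
\item We require the states to carry matching tiles. If the plane cannot be tiled, then some $\lang_E$-formula distinguishes the two choices, and \ax{Ind} can be applied to it. If the plane can be tiled, two copies of the tiling form a twin model.
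\end{itemize}

A \emph{tile set} is a finite non-empty set $\tiles$ with binary relations $H_1$ and $H_2$. A \emph{tiling} is a map $\tau:\mathbb Z^2\to\tiles$ with $\tau(k,l)\,H_1\,\tau(k+1,l)$ and $\tau(k,l)\,H_2\,\tau(k,l+1)$ for all $k,l$. It is undecidable whether a tiling exists \cite{berger}. By K\"onig's lemma, one exists iff there is such a map on $\mathbb N^2$.

Let $G=\{v\in(\mathbb Z/5)^n:\sum_iv_i=0\}$. Let $e_1,\dots,e_n$ be the unit vectors, and put $\epsilon_{ij}=e_i-e_j$. Write $u\sim v$ if $u-v=\epsilon_{ij}$ for some $i,j\in N$, possibly equal. Define
\[\row_i(v)=\{v+\epsilon_{ij}:j\in N\},\qquad\col_j(v)=\{v+\epsilon_{ij}:i\in N\}.\]
We call rows \emph{$0$-lines} and columns \emph{$1$-lines}. Each line has $n$ elements. A row containing $u$ equals $\row_k(u)$ for some $k$, and similarly for columns. No set is both a row and a column, since $\row_i(v)$ and $\col_j(v)$ share at most two elements. For $i\neq j$ and $k\neq l$ we have
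\begin{equation}\label{eq:rook}
v+\epsilon_{ij}\sim v+\epsilon_{kl}\quad\text{iff}\quad i=k\text{ or }j=l.
\end{equation}
Indeed, if $i\neq k$ and $j\neq l$, then nothing cancels in $e_i+e_l-e_j-e_k$. Its entries lie between $-2$ and $2$ and their absolute values sum to 4, so it is not congruent modulo 5 to a difference of two unit vectors.

The labels are now $p_v$ for $v\in G$, and $s_0,s_1$. The tiles are further atoms. Put $L_0=\row_1(0)$ and $L_1=\col_1(0)$. Let $\theta_\tiles$ be the conjunction of:
\begin{enumerate}
\item[(B1)] exactly one label and exactly one tile are true;
\item[(B2)] $p_v\to\he p_u$ for $u\sim v$, and $p_v\to E\neg p_u$ for $u\not\sim v$;
\item[(B3)] $s_a\to E(s_a\vee\bigvee_{v\in L_a}p_v)$;
\item[(B4)] $(p_v\wedge t)\to\big(E(p_{v+\epsilon_{12}}\to\bigvee_{tH_1t'}t')\wedge E(p_{v+\epsilon_{13}}\to\bigvee_{tH_2t'}t')\big)$.
\end{enumerate}

\begin{lemma}\label{lem:kinds}
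Let $\theta_\tiles$ hold throughout a \KD\ model. Then each state can be given a \emph{kind} in $\{0,1\}$ so that:
\begin{enumerate}
\item if $x$ sees $y$, then they have the same kind;
\item $s_a$-states have kind $a$;
\item if a $p_v$-state of kind $a$ sees a $p_u$-state $y$ and a $p_{u'}$-state $z$, where $u,u'\neq v$ lie on a common $a$-line through $v$, then $y$ sees $z$.
\end{enumerate}
In particular, $\Sep(\theta_\tiles)$ is valid for every $\tiles$.
\end{lemma}
\begin{proof}
The \emph{trace} of a cell is the set of $u\in G$ such that $p_u$ occurs in it. By (B2), the members of a trace are pairwise related by $\sim$.

Let $x$ be a $p_v$-state. View the elements $v+\epsilon_{ij}$ with $i\neq j$ as the off-diagonal squares of an $n\times n$ board. With $v$ removed, the traces of $R_1(x),\dots,R_n(x)$ are sets of such squares, and together they cover all $n(n-1)$ of them. By (\ref{eq:rook}), any two squares of one trace share a row or a column. Hence each trace lies within a single row or column, and has at most $n-1$ squares. By counting, these $n$ sets are full rows or columns and are pairwise disjoint. Row $i$ and column $j$ have no common off-diagonal square only if $i=j$. So if both rows and columns occurred, there would be just one of each, whereas $n\geq3$. Thus we have the $n$ rows or the $n$ columns, and we give $x$ kind 0 or 1 accordingly. In the situation of item 3, disjointness puts $y$ and $z$ in the same cell, so $y$ sees $z$.

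Give $s_a$-states kind $a$. For item 1 we also give kinds to cells. A cell containing a $p_u$-state is a cell of that state and has $u$ in its trace. By the above, its trace is an $a$-line for exactly one $a$, and we give it kind $a$. A cell with empty trace consists of $s_a$-states for a single $a$, by (B3), and we give it kind $a$.

Every cell of a state has the kind of that state. For a $p_v$-state of kind $a$, the trace of the cell is a line contained in an $a$-line, and so equals it. For an $s_a$-state, by (B3), either the cell consists of $s_a$-states or its trace is $L_a$. If $x$ sees $y$, then $x$ and $y$ have a cell in common, which proves item 1.
\end{proof}

\begin{lemma}\label{lem:notile}
If $\tiles$ has no tiling, then \sys\ derives $\Sep(\theta_\tiles)$.
\end{lemma}
\begin{proof}
Write $\theta$ for $\theta_\tiles$. Let $\Gamma_a$ consist of $\neg s_{1-a}$ and all formulas
\[\big(p_v\wedge\he(p_{u'}\wedge\psi)\big)\to E(p_u\to\he\psi),\]
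where $\psi\in\lang_E$ and $u,u'\neq v$ lie on a common $a$-line through $v$. In the models of Lemma~\ref{lem:kinds}, states of kind $a$ satisfy $\Gamma_a$.

We claim that
\[\Omega=\{E^k\gamma:k\geq0,\ \gamma\in\{\theta\}\cup\Gamma_0\cup\Gamma_1\}\]
is inconsistent in the minimal normal logic K for $E$. Suppose not. The maximal K-consistent sets including $\Omega$ then form a non-empty generated submodel of the canonical model. It satisfies $\theta$ throughout, and all its states have $p$-labels. Moreover, item 3 of Lemma~\ref{lem:kinds} holds at every state for \emph{both} values of $a$. For if $y$ and $z$ are as in that item, then $\Gamma_a$ gives $\he\psi\in y$ for every $\psi\in z$, which means that $y$ sees $z$.

Write $x\to_1y$ if $x$ is a $p_v$-state that sees the $p_{v+\epsilon_{12}}$-state $y$, for some $v$. Define $\to_2$ in the same way with $\epsilon_{13}$. By (B2), both relations are serial. Suppose that $x$ is a $p_v$-state, $x\to_1y$ and $x\to_2z$. Since $v+\epsilon_{12}$ and $v+\epsilon_{13}$ lie in $\row_1(v)$, the state $y$ sees $z$. Choose $w$ with $y\to_2w$, and put $v'=v+\epsilon_{12}$. The labels of $z$ and $w$ have indices $v'+\epsilon_{23}$ and $v'+\epsilon_{13}$, which lie in $\col_3(v')$. So $z$ sees $w$, and therefore $z\to_1w$.

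Starting from an infinite $\to_1$-path and an infinite $\to_2$-path with a common origin, we can thus fill in a grid indexed by $\mathbb N^2$, one square at a time. By (B4) its tiles match. This contradiction proves the claim.

Consequently there are $l$, and finite conjunctions $\gamma_a$ of members of $\Gamma_a$, such that
\[E^{\leq l}\theta\wedge E^{\leq l}\gamma_0\wedge E^{\leq l}\gamma_1\]
is unsatisfiable. Put $\alpha=E^{\leq l}\gamma_0$. In the models of Lemma~\ref{lem:kinds}, states of kind $a$ satisfy $E^{\leq l}\gamma_a$. So $\alpha$ is true exactly at the states of kind 0, and
\[\beta=(s_0\to\alpha)\wedge(\alpha\to E\alpha)\wedge(\alpha\to\neg s_1)\]
holds throughout. By passing to generated submodels, we see that $\{E^k\theta:k\geq0\}\cup\{\neg\beta\}$ is not satisfiable in any \KD\ model. These formulas do not contain $C$, so compactness applies: $E^{\leq k}\theta\to\beta$ is valid for some $k$. It is therefore an \ax{EL} axiom.

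We now reason in \sys. From \ax{Fix} and $C\theta\to CC\theta$ we get $C\theta\to CE^{\leq k}\theta$, and hence $C\theta\to C\beta$. Applying \ax{Ind} to $\alpha$ gives $(\beta\wedge C\beta)\to(s_0\to C\neg s_1)$. By \ax{Nec} and $C\beta\to CC\beta$, we obtain $C\beta\to C(s_0\to C\neg s_1)$. Together these give $\Sep(\theta)$.
\end{proof}

\begin{lemma}\label{lem:tile}
If $\tiles$ has a tiling, then some twin frame does not validate $\Sep(\theta_\tiles)$. In this frame $D=\emptyset$ and all $R_i$ are equivalence relations.
\end{lemma}
\begin{proof}
Let $\Lambda=\{x\in\mathbb Z^n:\sum_ix_i=0\}$, with rows and columns defined as in $G$. Each row is $\{w-e_j:j\in N\}$, and each column is $\{w+e_j:j\in N\}$, for a unique $w\in\mathbb Z^n$. Assign the line to the agent congruent to $\sum_kk\,w_k$ modulo $n$. The rows through $x$ have $w=x+e_1,\dots,x+e_n$, so each agent gets exactly one of them. The same holds for columns. Thus each agent's $a$-lines partition $\Lambda$.

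Let $W_a=(\Lambda\times\{a\})\cup\{\sigma_a\}$. On $\Lambda\times\{a\}$, the classes of $R_i$ are the $a$-lines of agent $i$. Add $\sigma_0$ to the class $\row_1(0)\times\{0\}$ of the agent who owns that line, and add $\sigma_1$ to $\col_1(0)\times\{1\}$ in the same way. For the other agents, $\{\sigma_a\}$ is a class.

In both halves, $(x,a)$ sees $(y,a)$ iff $y-x=\epsilon_{ij}$ for some $i,j$. The $\epsilon_{ij}$ generate $\Lambda$, so (T1) holds. Let $U\in\mathcal A$ iff, for all but finitely many $x\in\Lambda$, $U$ contains both or neither of $(x,0)$ and $(x,1)$. Apart from $\sigma_0$ and $\sigma_1$, the halves are copies of the same locally finite graph, and each $\sigma_a$ is seen by finitely many states. This gives (T2). Since $\Lambda$ is infinite, (T3) holds.

Let $\tau$ be a tiling. Give $(x,a)$ the label $p_{x\bmod5}$ and the tile $\tau(-x_2,-x_3)$. Give $\sigma_a$ the label $s_a$ and any tile. This is a twin model, and (B1)--(B3) hold throughout by construction. For (B4), the only neighbours of $x$ with the relevant labels are $x+\epsilon_{12}$ and $x+\epsilon_{13}$, and their tiles are $\tau(-x_2+1,-x_3)$ and $\tau(-x_2,-x_3+1)$. So $\theta_\tiles$ holds throughout. Since $S$ is universal, $\Sep(\theta_\tiles)$ is false.
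\end{proof}

\begin{theorem}\label{thm:undec}
For every $n\geq3$, derivability in \sys\ is undecidable, even for formulas that are known to be valid.
\end{theorem}
\begin{proof}
The formula $\Sep(\theta_\tiles)$ is computable from $\tiles$, and it is valid by Lemma~\ref{lem:kinds}. By Lemmas~\ref{lem:twin}, \ref{lem:notile} and~\ref{lem:tile}, it is derivable iff $\tiles$ has no tiling.
\end{proof}

\section{Completeness with a naming rule}
\label{sec:name}

What \sys\ lacks is a way to state induction hypotheses about the division into cells. Fresh atoms can provide one. Given distinct atoms $q_1,\dots,q_n$, abbreviate $E(q_i\to\psi)$ by $B^q_i\psi$. A \emph{naming formula} is a conjunction of $E(q_1\vee\dots\vee q_n)$ and finitely many formulas of the forms
\[\neg B^q_i\bot,\qquad B^q_i\psi\to B^q_iB^q_i\psi,\qquad\neg B^q_i\psi\to B^q_i\neg B^q_i\psi.\]
The rule \ax{Name} derives $\phi$ from $(\nu\wedge C\nu)\to\phi$, where $\nu$ is a naming formula and none of $q_1,\dots,q_n$ occurs in $\phi$.

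\begin{theorem}\label{thm:name}
For every $n\geq2$, \sys\ with \ax{Name} derives exactly the valid formulas. This remains true if \ax{EL} and \ax{CL} are reduced to the tautologies and the K axioms for $E$ and $C$.
\end{theorem}
\begin{proof}
To see that \ax{Name} preserves validity, let $\phi$ be false at $x$ in a \KD\ model. Define a \KD\ model on $W\times N$ by $R'_i(y,k)=R_i(y)\times\{i\}$. Make $q_i$ true on $W\times\{i\}$, and evaluate other atoms at the first coordinate. The projection is a bounded morphism for the atoms of $\phi$, so $\phi$ is false at $(x,1)$. In the new model $B^q_i$ is the box for $R'_i$, so $\nu$ holds throughout. Hence the premise of the rule is not valid.

For completeness we use the theorem of Halpern and Moses \cite{hm}. It says that, in the language with individual operators $B_i$, every valid formula is derivable from the KD45 axioms and rules for each $B_i$, the axioms $E\psi\leftrightarrow\bigwedge_iB_i\psi$ and \ax{Fix}, and the induction rule. Take such a derivation of a valid $\phi\in\lang$. Choose $q_1,\dots,q_n$ not occurring in it, and replace each $B_i$ by $B^q_i$. Let $\nu$ be a naming formula containing the resulting instances of D, 4 and 5, and put $\mu=\nu\wedge C\nu$. By \ax{Fix} we can derive $\mu\to E\mu$.

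By induction, $\mu\to\chi$ is derivable in the reduced system for each translated line $\chi$. The instances of D, 4 and 5 follow from $\nu$. So does $E\psi\leftrightarrow\bigwedge_iB^q_i\psi$, by the conjunct $E\bigvee_iq_i$. The other axioms and \ax{MP} are immediate. For necessitation, $\mu\to\chi$ gives $\mu\to E\chi$, and so $\mu\to B^q_i\chi$. For the induction rule, $\mu\to(\chi\to E(\chi\wedge\psi))$ gives $(\mu\wedge\chi)\to E(\mu\wedge\chi\wedge\psi)$, and so $(\mu\wedge\chi)\to C\psi$. The last line gives $\mu\to\phi$, and one application of \ax{Name} yields $\phi$.
\end{proof}

\section{Knowledge}
\label{sec:s5}

Now let all $R_i$ be equivalence relations. Define $\mathrm{IND}^{S5}_n$ as in Table~\ref{tab:ax}, with validity in \ax{EL} and \ax{CL} taken over $\mathit{S5}_n$ models.

\begin{theorem}
For every $n\geq2$, $\mathrm{IND}^{S5}_n$ fails to derive some $\mathit{S5}_n$-valid formula, and it is not Kripke complete. For $n=2$ this remains so after adding any set of $\mathit{S5}_2$-valid axioms with a finite bound on the number of atoms in each. For $n\geq3$, $\mathrm{IND}^{S5}_n$ is undecidable.
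\end{theorem}
\begin{proof}
Lemmas~\ref{lem:standard} and~\ref{lem:frames} hold for S5. We use the canonical $\mathit{S5}_n$ model; its restriction $M'$ is already an $\mathit{S5}_n$ model, so $M''$ is not needed.

A twin frame with equivalence relations and $D=\emptyset$ validates $\mathrm{IND}^{S5}_n$. The only new point is \ax{CL}. Here $S$ is universal, so it is the common knowledge relation of the $\mathit{S5}_n$ frame on $W$ in which all relations are universal.

For $n=2$, $F_m$ is such a twin frame, and the merged model in Lemma~\ref{lem:few} is an $\mathit{S5}_2$ model. So the proof of Theorem~\ref{thm:inc} applies.

For $n\geq3$, the frame of Lemma~\ref{lem:tile} is such a twin frame, and Lemma~\ref{lem:notile} applies because $\mathrm{IND}^{S5}_n$ extends \sys. So the valid formula $\Sep(\theta_\tiles)$ is again derivable iff $\tiles$ has no tiling. This gives undecidability, and any $\tiles$ with a tiling gives incompleteness.
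\end{proof}

\section{Conclusions}
\label{sec:concl}

Common belief on its own has a simple logic \cite{agotnes}, and so does common belief together with individual belief. The language in between, in which the fixed-point and induction axioms are written, behaves very differently. For two or more KD45 agents those axioms miss valid principles, and no set of axioms in finitely many variables supplies them. For three or more agents, one cannot even decide which principles they miss. The standard completeness theorem depends on being able to substitute statements about individuals into an axiom that never mentions them.

We leave two questions open. The first is whether $\mathrm{IND}_2$ is decidable; our grid needs three agents. The second is whether finitely many axioms can complete $\mathrm{IND}^{S5}_n$ for $n\geq3$. Our proof for belief occupies the additional agents with false beliefs, and this device is not available for knowledge.

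\begin{thebibliography}{99}

\bibitem{agotnes} T.~{\AA}gotnes. Common belief revisited. In the Festschrift for Andreas Herzig's 65th birthday, College Publications, 2025. arXiv:2602.15403.

\bibitem{sk} T.~{\AA}gotnes and Y.~N. W\'ang. Somebody knows. In \emph{Proceedings of KR}, 2021.

\bibitem{barwise} J.~Barwise. Three views of common knowledge. In \emph{Proceedings of TARK}, 1988.

\bibitem{vb} J.~van Benthem. Two simple incomplete modal logics. \emph{Theoria}, 44, 1978.

\bibitem{berger} R.~Berger. The undecidability of the domino problem. \emph{Memoirs of the American Mathematical Society}, 66, 1966.

\bibitem{brv} P.~Blackburn, M.~de Rijke and Y.~Venema. \emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{bonanno} G.~Bonanno. On the logic of common belief. \emph{Mathematical Logic Quarterly}, 42, 1996.

\bibitem{dy} Y.~Ding and Y.~Yang. A general theory of propositional modal bundled modalities. arXiv:2603.26268, 2026.

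\bibitem{fhmv} R.~Fagin, J.~Y. Halpern, Y.~Moses and M.~Y. Vardi. \emph{Reasoning about Knowledge}. MIT Press, 1995.

\bibitem{gabbay} D.~M. Gabbay. An irreflexivity lemma with applications to axiomatizations of conditions on tense frames. In U.~M\"onnich, editor, \emph{Aspects of Philosophical Logic}. Reidel, 1981.

\bibitem{hm} J.~Y. Halpern and Y.~Moses. A guide to completeness and complexity for modal logics of knowledge and belief. \emph{Artificial Intelligence}, 54, 1992.

\bibitem{ksz} S.~Kikot, I.~Shapirovsky and E.~Zolin. Completeness of logics with the transitive closure modality and related logics. arXiv:2011.02205, 2020.

\bibitem{lm} L.~Lismont and P.~Mongin. On the logic of common belief and common knowledge. \emph{Theory and Decision}, 37, 1994.

\bibitem{monk} J.~D. Monk. Nonfinitizability of classes of representable cylindric algebras. \emph{Journal of Symbolic Logic}, 34, 1969.

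\bibitem{segerberg} K.~Segerberg. A completeness theorem in the modal logic of programs. \emph{Banach Center Publications}, 9, 1982.

\bibitem{thomason} S.~K. Thomason. Semantic analysis of tense logics. \emph{Journal of Symbolic Logic}, 37, 1972.

\bibitem{whitney} H.~Whitney. Congruent graphs and the connectivity of graphs. \emph{American Journal of Mathematics}, 54, 1932.

\end{thebibliography}

\end{document}
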